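\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm}
\usepackage[ruled]{algorithm2e}

\title{Optimization for Gaussian Processes via Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\cA{\mathcal{A}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cX{\mathcal{X}}
\def\bR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\def\abs#1{\lvert#1\rvert}
\def\norm#1{\lVert#1\rVert}
\def\ip#1#2{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
We study how well a Gaussian process with an arbitrary kernel and search space can be optimized from noisy evaluations.
We prove that $\tilde\cO(n^3/\eps^2)$ noisy evaluations match, up to $\eps$, the expected simple regret of every adaptive strategy making $n$ exact linear measurements of any kind, and that this order is optimal.
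Without noise, $n^4\,\mathrm{polylog}(n/\eps)$ evaluations suffice.
These bounds involve neither the kernel, nor the dimension, nor the cardinality of the space.
They come from a resampling scheme which runs the linear strategy on a nearby copy of the process.
As a consequence, after a polynomial change of budget, the best attainable value of a centered process is determined, within a factor $\sqrt{\pi/2}$ and an additive $\eps$, by the binary trees contained in the convex hull of the search space.
Covering numbers do not determine it.
\end{abstract}

\section{Introduction}

Bayesian optimization models an unknown function as a Gaussian process (GP) and looks for its maximum with few evaluations.
The analysis of \textsc{GP-UCB} \cite{srinivas} pays for the cardinality of a discretization of the search space.
Contal, Malherbe and Vayatis \cite{cmv} used chaining to replace this cardinality by covering numbers, with the aim of a theory valid for every kernel and every space (see also \cite{grunewalder,cv}).
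This raises a basic question: which geometric quantity tells how well a given GP can be optimized?
Sharp or nearly sharp Bayesian rates are known for particular smooth kernels \cite{scarlett,iwazaki}, and an exact threshold is known for certain processes on trees \cite{abm}.
For general kernels there are one-sided guarantees \cite{srinivas,cmv,wuthrich}, and minimax lower bounds over a ball of the reproducing kernel Hilbert space \cite{ma}, which is a different problem.

The expected maximum of a centered GP is a function of its canonical distance, up to constants \cite{talagrand}.
The value that an algorithm can reach seems to depend on much more.
It involves the noise, the points that may be queried, and any available side information such as gradients or cheaper models \cite{wu,poloczek}.
All these observations are linear measurements of a Gaussian vector.
Function values have been compared with linear measurements at length for the \emph{approximation} problem \cite{nw,kpuu,knu,cdku}.
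There, under a Gaussian prior, adaptivity is of little use.
In optimization it can save exponentially many queries, and a good strategy may never learn most of the function.
We know of no comparison for this problem that holds for all kernels, even between exact and noisy evaluations.

This paper makes two contributions.
We first show that noisy evaluations can simulate every adaptive sequence of exact linear measurements at polynomial cost, and we determine this cost for optimization up to logarithms.
The noise and the type of the queries thus matter only polynomially.
We then use this to characterize the attainable value by a geometric functional, which obeys analogues of the Sudakov and Dudley inequalities.

The algorithm has two familiar ingredients.
One is Matheron's rule for conditioning Gaussian samples \cite{wilson}.
The other is a greedy decorrelation loop of the kind used in weak regularity lemmas \cite{frieze}.
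The idea of trading global information on a random function for a few of its values also appears in the presampling method for random oracles \cite{unruh}.
What is new here is a coupling that stays exactly consistent under adaptive measurements, and whose errors add in quadrature.

Section~\ref{sec:algo} sets up the problem and describes the \textsc{Resample} algorithm.
Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} discusses computation and examples.
The proofs are in the appendices.

\section{The \textsc{Resample} algorithm}
\label{sec:algo}

\paragraph{Evaluations and linear measurements.}
As in \cite{cmv}, the search space $\cX$ is finite, of any size.
We write the process as
\[ f(x)=\mu(x)+\ip{\theta}{\phi(x)},\qquad \theta\sim\cN(0,I_p), \]
where the mean $\mu$ and the kernel $k(x,x')=\ip{\phi(x)}{\phi(x')}$ are known and $k(x,x)\le1$.
Let $d(x,x')=\norm{\phi(x)-\phi(x')}$, and let $N(\cX,d,s)$ be the covering number at radius $s$.
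A strategy collects observations adaptively, may use an independent random seed, and returns a point $\hat x$.
Its \emph{value} is $\E f(\hat x)$ and its expected simple regret is $\E\max f-\E f(\hat x)$.
A difference of values is therefore a difference of regrets.

An \emph{evaluation} at $x$ returns $f(x)$ plus independent $\cN(0,\eta^2)$ noise, where $\eta\ge0$.
A \emph{linear measurement} returns $\ip{v}{\theta}$ exactly, for any chosen $v\in\bR^p$.
We denote by $V_m^\eta$ the supremum of the values attainable with at most $m$ evaluations, and by $L_n$ the same supremum for $n$ linear measurements.
A quantity jointly Gaussian with $f$ is an affine function of $f$ plus an independent term, which the seed can supply.
So $L_n$ covers derivatives, integrals, spectral coefficients and lower-fidelity models, it does not depend on the choice of $\phi$, and
\[ V_n^\eta\le V_n^0\le L_n . \]

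We take $p\ge n$.
By Gram--Schmidt, we may and always do assume that a linear strategy chooses orthonormal directions $v_1,\dots,v_n$, whatever answers it is given.
The answers $u_t=\ip{v_t}{\theta}$ are then i.i.d.\ $\cN(0,1)$ and independent of the seed, and the posterior mean of $\theta$ is $\sum_tu_tv_t$.
The value of the strategy is
\begin{equation}\label{eq:value}
\E\Big[\mu(\hat x)+\sum_{t=1}^n u_t\ip{v_t}{\phi(\hat x)}\Big].
\end{equation}

\paragraph{Running a strategy on a copy of the process.}
We cannot estimate each measurement, since the normalized sum of $\abs{\cX}$ independent arms already requires order $\abs{\cX}$ evaluations.
If we simply invent an answer, later evaluations may contradict it.
Algorithm~\ref{alg} instead answers with measurements of a second vector $\theta'$, which it modifies along the way.
When a measurement is requested, the algorithm evaluates $f$ for as long as some evaluation is correlated with the answer.
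It then redraws the part of the answer that is still unknown, and moves $\theta'$ so that the new answer is true.

We state the algorithm for a finite set $\cP$ of \emph{probes} in the unit ball of $\bR^p$.
Observing $h\in\cP$ returns $\ip{\theta}{h}$ plus independent $\cN(0,\eta^2)$ noise, so evaluations correspond to $\cP=\phi(\cX)$.
The algorithm knows neither $\theta$ nor $\theta'$.
It stores their joint conditional law, which is Gaussian, and $\Var$ and $\Cov$ refer to this law.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\textsc{Resample}$(\cA,\cP,\eta,\tau)$, for a linear strategy $\cA$ with $n$ measurements}
\label{alg}
$\gamma^2\gets\tau^2/8$;\quad $\rho^2\gets\tau^2/(8n)$\;
Define $\theta'=\sqrt{1-\gamma^2}\,\theta+\gamma\tilde\theta$, with $\tilde\theta$ an unobserved independent copy of $\theta$\;
\For{$t=1,\dots,n$}{
  $v_t\gets$ the direction chosen by $\cA$ after the answers $u_1,\dots,u_{t-1}$\;
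  Let $Y$ denote $\ip{v_t}{\theta'}$\;
  \While{some $h\in\cP$ has $\Cov(\ip{\theta}{h},Y)^2>\rho^2\Var(Y)$}{
    Observe $h$ and condition on the result\;
  }
  Draw $u_t$ from the current law of $Y$, using fresh randomness\;
  Redefine $\theta'\gets\theta'+\beta\,(u_t-Y)$, where $\beta=\Cov(\theta',Y)/\Var(Y)$\;
}
\Return the output of $\cA$ on the answers $u_1,\dots,u_n$\;
\end{algorithm}

\section{Main results}
\label{sec:main}

Throughout, $C$ and $c$ are positive universal constants, $n\ge1$ and $\eps\in(0,1]$.

\paragraph{Guarantees on the simulation.}
The first theorem says that $\cA$ is run exactly, on a copy of $\theta$ which is close to $\theta$ along every probe.
It makes no reference to the task that $\cA$ performs.

\begin{theorem}\label{thm:sim}
Let $\tau\in(0,1]$. Algorithm~\ref{alg} observes at most
\[ m(n,\tau)=8(1+\eta^2)\,\frac{n^2}{\tau^2}\log\frac{8}{\tau^2} \]
probes. When it stops:
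\begin{enumerate}
\item[(i)] $\theta'$ is $\cN(0,I_p)$ and independent of the seed of $\cA$, and $u_t=\ip{v_t}{\theta'}$ for all $t\le n$;
\item[(ii)] $\E\exp\big(\lambda\ip{\theta'-\theta}{h}\big)\le\exp(\lambda^2\tau^2/2)$ for all $h\in\cP$ and $\lambda\in\bR$.
\end{enumerate}
\end{theorem}

\paragraph{Comparison of the regrets.}
The error $\theta'-\theta$ need not be Gaussian, but chaining applies to it.
This gives the first part of our main theorem.
The other two parts contain no complexity measure of $\cX$.

\begin{theorem}\label{thm:regret}
For every search space, mean and kernel as above:
\begin{enumerate}
\item[(a)] if $\tau\in(0,1]$ and $m\ge m(n,\tau)$, then
$\displaystyle V_m^\eta\ge L_n-C\int_0^\tau\sqrt{\log N(\cX,d,s)}\,ds$;
\item[(b)] if $m\ge C(1+\eta^2)\,n^3\eps^{-2}\log^2(2n/\eps)$, then $V_m^\eta\ge L_n-\eps$;
\item[(c)] if $m\ge C\,n^4\log^5(2n/\eps)$, then $V_m^0\ge L_n-\eps$.
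\end{enumerate}
\end{theorem}

By (b), no source of Gaussian side information gives more than a cubic speed-up at fixed accuracy, up to logarithms.
The same is true of removing the noise.
Averaging repeated evaluations would not show this, because exact values at nearby points can reveal derivatives of high order.
By (c), $\cO(n^9)$ exact evaluations match any $n$ linear measurements up to $e^{-n}$.
The next theorem shows that both exponents in (b) are optimal, and that the cube remains without noise.

\begin{theorem}\label{thm:lower}
If $n\ge C\log(2n/\eps)$, there is a centered GP with $k\le1$ such that $V_m^1\le L_n-\eps$ for all $m\le c\,n^3/(\eps^2\log(2n/\eps))$.
If $n\ge C$, there is a centered GP with $k\le1$ such that $V_m^0\le L_n-1$ for all $m\le c\,n^3/\log^2n$.
\end{theorem}

\paragraph{The geometry of the attainable value.}
Let $\mu=0$ and let $K$ be the convex hull of $\phi(\cX)$.
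A \emph{tree} of depth $n$ is a family of points $z_w\in K$, indexed by the sign strings $w$ of length at most $n$, in which each internal node is the midpoint of its children.
We write $z_{w\pm}=z_w\pm\delta_w$.
A \emph{frame} attaches a vector $a_w$ to each internal node so that $\sum a_wa_w^\top\preceq I$ along every branch.
Vectors that are orthonormal along every branch are an example.
With expectations taken over a uniformly random branch, define
\[
\Gamma_n=\sup_{\text{trees, frames}}\E\sum_{w\in\text{branch}}\ip{a_w}{\delta_w},
\qquad
M_n(s)=\sup_{\text{trees}}\E\,\#\{\text{singular values of $D$ that are $\ge s$}\},
\]
where $D$ is the matrix whose columns are the $n$ vectors $\delta_w$ along the branch.
Thus $\Gamma_n$ is the length that a tree can travel in mutually orthogonal directions.
The \emph{tree number} $M_n(s)$ counts the directions that a branch explores at scale $s$.
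Both are nondecreasing in $n$.

\begin{theorem}\label{thm:tree}
For every centered GP with $k\le1$ and every $n'\ge7n^2/\eps^2$,
\[
\sqrt{2/\pi}\;\Gamma_n\le L_n\le\Gamma_{n'}+\eps
\qquad\text{and}\qquad
\frac12\sup_{s>0}s\,M_n(s)\le\Gamma_n\le\int_0^\infty M_n(s)\,ds .
\]
\end{theorem}

Together with Theorem~\ref{thm:regret}(b) and $V_m^\eta\le L_m$, this gives the announced characterization.

\begin{corollary}\label{cor}
For every centered GP with $k\le1$, if $m\ge C(1+\eta^2)n^3\eps^{-2}\log^2(2n/\eps)$ and $n'\ge7m^2/\eps^2$, then
\[ \sqrt{2/\pi}\;\Gamma_n-\eps\;\le\;V_m^\eta\;\le\;\Gamma_{n'}+\eps . \]
\end{corollary}

The second pair of inequalities in Theorem~\ref{thm:tree} has the form of the Sudakov and Dudley bounds, with $M_n(s)$ in place of $\sqrt{\log N(\cX,d,s)}$.
The points along a random branch form a martingale in the unit ball, so $\E\norm{D}_F^2\le1$ and $M_n(s)\le\min(n,s^{-2})$.
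Hence $\int_0^\infty M_n\le2\eps+\log(n/\eps^2)\sup_s sM_n(s)$, and the two bounds agree up to a logarithm.

Trees in convex sets are classical in Banach space theory \cite{pisier}, and $\Gamma_n$ is a sequential Rademacher complexity \cite{rst} with an orthogonality constraint.
Orthogonal increments also drive Subag's algorithm for spin glasses \cite{subag}.
The main content of Corollary~\ref{cor} is that noisy evaluations can exploit every such tree, although its nodes are not points of $\cX$ and its directions cannot be observed.

\section{Practical considerations and examples}
\label{sec:examples}

\paragraph{Cost of the reduction.}
Each step of Algorithm~\ref{alg} updates a mean and a covariance in dimension $2p$, and maximizes the absolute value of a linear function over $\cP$.
This takes $\cO(p^2+p\abs{\cP})$ arithmetic operations, besides the calls to $\cA$.
We make no claim on the cost of finding a near-optimal $\cA$.

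\paragraph{Covering numbers do not determine the value.}
Take $e^{cq}$ unit vectors in $\bR^q$ whose pairwise inner products lie in $[-0.1,0.1]$.
On this set, compare the linear kernel with the kernel of independent standard arms.
The two distances agree within $6\%$, so the covering numbers agree up to this change of radius.
For the linear kernel, Sudakov's inequality gives $L_q=\E\max f\ge c\sqrt q$, and polynomially many noisy evaluations reach this order.
For independent arms, $V_m^\eta\le\sqrt{2\log(m+1)}$, so exponentially many are needed.

Tree numbers detect the difference.
For independent arms $K$ is a simplex.
Along a random branch, each coordinate is a nonnegative martingale which at most doubles at each step.
By Doob's inequality, at most $1/s$ coordinates reach $s$ on average.
Stopping each coordinate when it reaches $s$ shows that the other rows of $D$ have total expected squared norm at most $2s$.
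Therefore $M_n(s)\le1/s+2s/s^2=3/s$, whatever the number of arms.

\paragraph{Transferring lower bounds.}
Theorem~\ref{thm:regret} also turns lower bounds for evaluations into lower bounds for all linear measurements.
Consider the continuous random energy model on $2^q$ leaves, scaled to unit variance, whose variance profile has a Riemann-integrable density.
Addario-Berry and Maillard \cite{abm} identify its algorithmic threshold $\alpha_*$.
They prove that for $\alpha>\alpha_*$ there is $\kappa>0$ such that, for large $q$, any $m$ exact evaluations find a value above $\alpha\sqrt q$ with probability at most $me^{-\kappa q}$.
By Cauchy--Schwarz, $V_m^0\le\alpha\sqrt q+o(1)$ for $m\le e^{\kappa q/2}$.
Theorem~\ref{thm:regret}(b) then gives $L_n\le\alpha\sqrt q+2$ for $n\le e^{\kappa q/7}$ and large $q$.
The threshold therefore holds against exponentially many adaptive linear measurements of the whole tree.

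\paragraph{Conclusion.}
Up to a polynomial change of budget, what can be achieved on a centered GP depends only on the convex hull of the search space, through the trees that it contains.
Because of this change of budget, our results do not replace the sharp rates known for smooth kernels in low dimension.
We also leave one exponent open: the best power of $n$ in Theorem~\ref{thm:regret}(c) lies between $3$ and $4$.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:sim}}

The \emph{history} consists of the seed of $\cA$, the observed probes and the answers drawn so far.
An observation is a linear function of $\theta$, chosen from the history, plus independent Gaussian noise.
A resampling step draws $u_t$ independently of $(\theta,\theta')$ given the history, and then applies a known affine map.
By induction, $(\theta,\theta')$ is Gaussian given the history.
In this appendix $\Var$ and $\Cov$ are conditional on the history, and a subscript $+$ marks a quantity after one step.

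We first bound the number of steps, which also shows that $\beta$ is well defined.
We then identify the law of $\theta'$, and finally control the error.

\subsection{Counting the probes}

The conditional covariances of $\theta$ and $\theta'$ start at $I$, and observations decrease them.
Resampling leaves the covariance of $\theta$ unchanged, and replaces that of $\theta'$ by $\Cov(\theta'-\beta Y)\preceq\Cov(\theta')$.
So both remain $\preceq I$.

Let $P_t=I-\sum_{i<t}v_iv_i^\top$.
We claim that in iteration $t$, before resampling,
\begin{equation}\label{eq:floor}
\Cov(\theta'\mid\theta)\succeq\gamma^2P_t .
\end{equation}
This holds initially.
An observation does not change the left side, because given $\theta$ and the history it is independent of $\theta'$.
Resampling gives $\theta'_+=Q\theta'+\beta u_t$ with $Q=I-\beta v_t^\top$.
Since $P_{t+1}v_t=0$, we have $P_{t+1}Q^\top=P_{t+1}$, and so
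\[ \Cov(\theta'_+\mid\theta,u_t)\succeq\gamma^2QP_tQ^\top\succeq\gamma^2QP_{t+1}Q^\top=\gamma^2P_{t+1}. \]
This proves \eqref{eq:floor}.
As $P_tv_t=v_t$, we get $\gamma^2\le\Var(Y)\le1$ throughout the inner loop.

Each observation in this loop decreases $\Var(Y)$ by
\[ \frac{\Cov(\ip{\theta}{h},Y)^2}{\Var(\ip{\theta}{h})+\eta^2}\ge\frac{\rho^2}{1+\eta^2}\Var(Y). \]
The loop therefore makes at most $(1+\eta^2)\rho^{-2}\log\gamma^{-2}$ observations.
Multiplying by $n$ gives $m(n,\tau)$.

\subsection{The law of the copy}

Condition on the history just before $u_t$ is drawn.
The Gaussian vector $\theta'-\beta Y$ is uncorrelated with $Y$, hence independent of it, and $u_t$ is an independent copy of $Y$.
So $\theta'_+=(\theta'-\beta Y)+\beta u_t$ has the same conditional law as $\theta'$.
The history contains the seed, and observations do not modify $\theta'$.
Thus the joint law of the seed and $\theta'$ never changes.

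Since $\ip{v_t}{\beta}=1$, we have $\ip{v_t}{\theta'_+}=u_t$.
For $i<t$, the quantity $\ip{v_i}{\theta'}=u_i$ is known from the history.
Hence $\ip{v_i}{\beta}=0$, and the earlier answers remain true.
This proves (i).

\subsection{Controlling the error}

Fix $h\in\cP$ and $\lambda\in\bR$.
Let $Z=\ip{\theta'-\theta}{h}$ have conditional mean $\bar Z$ and conditional variance $\omega$, and set
\[ \Psi=\exp(\lambda\bar Z+\lambda^2\omega). \]
Initially $\bar Z=0$ and $\omega\le2-2\sqrt{1-\gamma^2}\le2\gamma^2$.

At an observation, $\omega_+\le\omega$ is known in advance, and $\bar Z_+-\bar Z$ is conditionally $\cN(0,\omega-\omega_+)$.
The conditional expectation of $\Psi_+$ is $\Psi\exp(-\lambda^2(\omega-\omega_+)/2)\le\Psi$.

At a resampling step, let $U$ and $U'$ be $Y$ and $u_t$ standardized by their common conditional mean and variance.
Put $a=\Cov(\ip{\theta}{h},U)$ and $b=\Cov(Z,U)$, so that $\Cov(\ip{\theta'}{h},U)=a+b$.
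The inner loop has stopped, so $a^2\le\rho^2$.
Write $Z=\bar Z+bU+R$, where $R$ is centered, independent of $U$, and has variance $\omega-b^2$.
Then
\[ Z_+=Z+(a+b)(U'-U)=\bar Z+(a+b)U'-aU+R . \]
Only $U'$ joins the history, so $\bar Z_+=\bar Z+(a+b)U'$ and $\omega_+=\omega-b^2+a^2$.
The conditional expectation of $\Psi_+$ is
\[ \Psi\exp\Big(\lambda^2\big(\tfrac12(a+b)^2-b^2+a^2\big)\Big)\le\Psi\exp(2\lambda^2a^2)\le\Psi\exp(2\lambda^2\rho^2). \]
Note that $b$, which carries the earlier errors, has dropped out.

The number of steps is bounded, and $n$ of them are resampling steps.
At the end,
\[ \E e^{\lambda Z}=\E e^{\lambda\bar Z+\lambda^2\omega/2}\le\E\Psi\le e^{\lambda^2(2\gamma^2+2n\rho^2)}=e^{\lambda^2\tau^2/2}. \]
This proves (ii). \qed

\section{Proof of Theorem~\ref{thm:regret}}

Let $e(x)=\ip{\theta'-\theta}{\phi(x)}$, which is a centered process.
By Theorem~\ref{thm:sim}(i), the output $\hat x$ of Algorithm~\ref{alg} is the output of $\cA$ on $\theta'$.
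Therefore
\begin{equation}\label{eq:loss}
\E f(\hat x)=\mathrm{value}(\cA)-\E\,e(\hat x).
\end{equation}

\subsection{Bounding the loss by chaining}

Take $\cP=\phi(\cX)$.
We apply Cauchy--Schwarz in two ways, separating either $x$ from $x'$ or $\theta'$ from $\theta$.
With Theorem~\ref{thm:sim}, this gives
\[ \E\exp\big(\lambda(e(x)-e(x'))\big)\le\exp\big(2\lambda^2\min(\tau,d(x,x'))^2\big). \]
The covering number of the pseudo-distance $\min(\tau,d)$ at radius $s$ is $N(\cX,d,s)$ for $s<\tau$, and $1$ for $s\ge\tau$.
Dudley's inequality \cite[Chapter 13]{blm} yields $\E\max_xe(x)\le C\int_0^\tau\sqrt{\log N(\cX,d,s)}\,ds$.
Taking the supremum over $\cA$ in \eqref{eq:loss} proves (a).

\subsection{Removing the covering numbers}

\begin{lemma}\label{lem:quant}
There is a deterministic linear strategy with $n$ measurements and value at least $L_n-\eps$, whose outputs lie in a set $\cX'$ with $\log\abs{\cX'}\le n\log(35n/\eps^2)$.
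\end{lemma}

\begin{proof}
Start from a strategy of value at least $L_n-\eps/2$, and let $\delta=\eps/(4\sqrt n)$.
Partition $\bR$ into two half-lines and $\lceil2/\delta^2\rceil$ intervals of length at most $\delta$ covering $[-1/\delta,1/\delta]$.
There are at most $35n/\eps^2$ cells.
On receiving $u_t$, pass to the strategy a fresh draw $\tilde u_t$ from $\cN(0,1)$ conditioned on the cell of $u_t$.

The variance within a cell is at most $\delta^2/4$ on the bounded cells and at most $1$ on the half-lines, whose total mass is at most $\delta^2$.
So $\E(u_t-\tilde u_t)^2\le4\delta^2$.
The $\tilde u_t$ are i.i.d.\ $\cN(0,1)$.
Thus \eqref{eq:value} gives the new value, and gives the old value if the coefficients $u_t$ are replaced by $\tilde u_t$.
By Bessel's inequality the two differ by at most $\E\norm{u-\tilde u}\le2\delta\sqrt n=\eps/2$.

Now fix all the seeds, including those generating the $\tilde u_t$, so that the value does not decrease.
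The output then depends only on the $n$ cells.
\end{proof}

Apply the lemma with $\eps/2$, so that $\log\abs{\cX'}\le H=n\log(140n/\eps^2)$.
Run Algorithm~\ref{alg} on this strategy with $\cP=\phi(\cX')$ and $\tau=\eps/(2\sqrt{2H})$.
By Theorem~\ref{thm:sim}(ii), $\E\max_{x\in\cX'}e(x)\le\tau\sqrt{2H}=\eps/2$.
So \eqref{eq:loss} is at least $L_n-\eps$, while $m(n,\tau)\le C(1+\eta^2)n^3\eps^{-2}\log^2(2n/\eps)$.
This proves (b).

\subsection{Exponential accuracy without noise}

We show that exact evaluations recover half of the improvement over the prior mean, and then iterate.
The dilation below is in the spirit of bounds on Gaussian surface area \cite{nazarov}.
It acts on the $n$ answers only, which keeps it independent of $p$.

\begin{lemma}\label{lem:half}
Some strategy with at most $Cn^4\log^4(2n/\eps)$ exact evaluations has value at least $\frac12(L_n+\max\mu)-\eps$.
\end{lemma}

\begin{proof}
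Let $x_0$ maximize $\mu$, and put
\[ G=L_n-\mu(x_0),\qquad \Delta(x)=\mu(x_0)-\mu(x)\ge0,\qquad h(x)=\phi(x)-\phi(x_0). \]
If $G\le2\eps$, return $x_0$.
Assume now that $G>2\eps$.
The \emph{gain} of a linear strategy is its value minus $\mu(x_0)$.
With $n$ measurements it is at most $G$, and it equals $\E[\ip{\hat\theta}{h(\hat x)}-\Delta(\hat x)]$, where $\hat\theta=\sum_tu_tv_t$.
Let $\cA$ and $\cX'$ be given by Lemma~\ref{lem:quant} with accuracy $\eps/2$.
The gain of $\cA$ is at least $G-\eps/2>0$, and its $\hat x$ and $\hat\theta$ are functions of $u\in\bR^n$.

\emph{Step 1: $\Delta(\hat x)$ is small.}
Let $\ell=\log(9n/\eps^2)$, $\Lambda=2\sqrt{n\ell}+2\ell$ and $\kappa=\sqrt{1+1/\Lambda}$, and define
\[ F(u)=\big(\kappa\ip{\hat\theta(u)}{h(\hat x(u))}-\Delta(\hat x(u))\big)_+\le3\norm u . \]
Consider the strategy that divides its true answers $y$ by $\kappa$ before passing them to $\cA$.
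It returns $\hat x(y/\kappa)$ if $F(y/\kappa)>0$, and $x_0$ otherwise.
Its posterior mean is $\kappa\hat\theta(y/\kappa)$, so its gain is $\E F(y/\kappa)$.
By a change of variables, with $u\sim\cN(0,I_n)$,
\[ G\ge\E F(y/\kappa)=\E\big[F(u)\,\kappa^ne^{-\norm u^2/(2\Lambda)}\big]. \]
When $\norm u^2\le n+\Lambda$, the weight $\kappa^ne^{-\norm u^2/(2\Lambda)}$ is at least $\exp(-\frac n{4\Lambda^2}-\frac12)\ge\frac12$.
The opposite event has probability at most $e^{-\ell}$ by the chi-square tail bound of \cite{lm}.
By Cauchy--Schwarz, it contributes at most $3\sqrt n\,e^{-\ell/2}=\eps$ to $\E F(u)$.
Hence $\E F(u)\le2G+\eps\le3G$.
Since the gain of $\cA$ is nonnegative, we also have $\E F(u)\ge(\kappa-1)\E\Delta(\hat x)$.
As $\kappa-1\ge1/(3\Lambda)$, we get $\E\Delta(\hat x)\le9\Lambda G$.

\emph{Step 2: $\hat x$ is close to $x_0$.}
For fixed $x$, one can measure $\ip{\theta}{h(x)}$ and return $x$ or $x_0$ according to its sign.
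This shows $G\ge\norm{h(x)}/\sqrt{2\pi}-\Delta(x)$.
With Step 1 and $\Lambda\ge2$,
\[ \E\norm{h(\hat x)}\le\sqrt{2\pi}\,(1+9\Lambda)G\le25\Lambda G . \]

\emph{Step 3: simulation.}
Run Algorithm~\ref{alg} with the probes $h(x)/\norm{h(x)}$, for $x\in\cX'$ with $h(x)\ne0$.
Once $f(x_0)$ is known, each probe costs one exact evaluation.
Take $r=1/(50\Lambda)$ and $\tau=r/\sqrt{2\log(4\abs{\cX'}/\eps)}$.
Let $W$ be the maximum of $\ip{\theta'-\theta}{\cdot}$ over the probes.
By Theorem~\ref{thm:sim}(ii),
\[ \E(W-r)_+\le\abs{\cX'}\int_r^\infty e^{-s^2/(2\tau^2)}\,ds\le\abs{\cX'}\,\frac{\tau^2}{r}\,e^{-r^2/(2\tau^2)}\le\frac\eps4 . \]
By Theorem~\ref{thm:sim}(i), $\hat x$ has the same law as in Step 2.
Using $\E\,e(x_0)=0$ and $\norm{h(x)}\le2$,
\[ \E\,e(\hat x)=\E\ip{\theta'-\theta}{h(\hat x)}\le r\,\E\norm{h(\hat x)}+2\,\E(W-r)_+\le\frac G2+\frac\eps2 . \]
By \eqref{eq:loss}, the value is at least $\mu(x_0)+G/2-\eps$.
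Finally $\tau^{-2}\le Cn^2\ell^3$, so the number of evaluations is at most $1+m(n,\tau)\le Cn^4\ell^4$.
\end{proof}

After exact evaluations, the posterior is again a GP with variances at most $1$.
We apply Lemma~\ref{lem:half} with accuracy $\eps/4$ in successive phases, each time to the current posterior.
The choices can be made measurably: \eqref{eq:value} is Lipschitz in $(\mu,\phi)$ uniformly over strategies, so countably many strategies suffice in Lemma~\ref{lem:quant}.

Let $b_i$ be the expected maximum of the posterior mean after $i$ phases.
The optimal linear value of the posterior has expectation at least $L_n$, since a linear strategy may ignore the data.
Therefore $b_{i+1}\ge\frac12(L_n+b_i)-\eps/4$.
By \eqref{eq:value}, $L_n-b_0\le\sqrt n$, and so $L_n-b_i\le2^{-i}\sqrt n+\eps/2$.
Returning the maximizer of the posterior mean after $\lceil\log_2(2\sqrt n/\eps)\rceil$ phases proves (c). \qed

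\section{Proof of Theorem~\ref{thm:lower}}

\subsection{A process on a tree}

Let $\cX=(\{-1,1\}^b)^r$, so that a point is a sequence of $r$ blocks $x_1,\dots,x_r$.
Attach an independent vector $\theta_w\sim\cN(0,I_b)$ to every prefix $w$ of fewer than $r$ blocks, and let
\[ g(x)=\frac{\sigma}{\sqrt b}\sum_{j=1}^r\ip{\theta_{x_{<j}}}{x_j},\qquad \Var g(x)=r\sigma^2 . \]
A linear strategy can measure the $b$ coordinates of $\theta_w$ at the current prefix and append their signs.
With $rb$ measurements, its value is $\sqrt{2/\pi}\,\sigma r\sqrt b$.

\begin{lemma}\label{lem:hard}
Every strategy with at most $m$ evaluations of $g$, with noise variance $\nu^2>0$, satisfies
\[ \E g(\hat x)\le\sigma r\sqrt{2+4\log(1+mr)+\frac{2m\sigma^2}{r\nu^2}} . \]
\end{lemma}

\begin{proof}
Fix a prefix $w$.
Condition on the seed, on the observations, and on all $\theta_{w'}$ with $w'\ne w$.
Then $\theta_w$ is Gaussian with some mean $\hat\theta_w$ and covariance $(I+J_w)^{-1}$.
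Here $J_w=\frac{\sigma^2}{b\nu^2}\sum yy^\top$, where the sum runs over the evaluations at points with prefix $w$, and $y$ is the block following $w$.
As observations arrive, $\hat\theta_w$ is a martingale with conditionally Gaussian increments.
Their covariances sum to $B_w=I-(I+J_w)^{-1}\preceq I$.

We use the method of mixtures, as in \cite{aps}.
For each $\lambda\in\bR^b$, the variable $\exp(\ip{\lambda}{\hat\theta_w}-\lambda^\top B_w\lambda/2)$ has mean one.
Integrating over $\lambda\sim\cN(0,I_b)$ shows that
\[ \Xi_w=\det(I+B_w)^{-1/2}\exp\big(\tfrac12\hat\theta_w^\top(I+B_w)^{-1}\hat\theta_w\big) \]
has mean one.
Since $0\preceq B_w\preceq I$,
\begin{equation}\label{eq:mix}
\norm{\hat\theta_w}^2\le2\tr B_w+4\log\Xi_w .
\end{equation}
Call $w$ visited if it is a prefix of an evaluated point.
If $w$ is not visited then $\Xi_w=1$, so $\E[\Xi_w;\,w\text{ visited}]=\Pr[w\text{ visited}]$.
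At most $mr$ prefixes are visited.
Hence $\E\max_w\Xi_w\le1+mr$, and by Jensen's inequality $\E\max_w\log\Xi_w\le\log(1+mr)$.

For a prefix $w$ of $\hat x$, let $n_w$ be the number of evaluations at points that have prefix $w$ and differ from $\hat x$ in the next block.
These numbers sum to at most $m$.
The matrix $J_w$ is the sum of two positive semidefinite matrices, one of rank at most one and one of trace $n_w\sigma^2/\nu^2$.
So its eigenvalues other than the largest sum to at most $n_w\sigma^2/\nu^2$, and $\tr B_w\le1+n_w\sigma^2/\nu^2$.

The output $\hat x$ is determined by the seed and the observations.
We may thus replace each $\theta_w$ by $\hat\theta_w$ in $\E g(\hat x)$.
With sums over the $r$ proper prefixes of $\hat x$,
\[ \E g(\hat x)\le\sigma\,\E\sum_w\norm{\hat\theta_w}\le\sigma\Big(r\,\E\sum_w\norm{\hat\theta_w}^2\Big)^{1/2}. \]
By \eqref{eq:mix}, the last expectation is at most $2r+2m\sigma^2/\nu^2+4r\log(1+mr)$.
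\end{proof}

\subsection{Choice of the parameters}

Let $b=\lceil152\log(2n/\eps)\rceil\le n$ and $r=\lfloor n/b\rfloor$, so that $n/2\le rb\le n$.
For $\Delta\ge\eps$ and $\nu\le1$, set $\sigma=4\Delta/(r\sqrt b)$.
Then $\Var g(x)\le32\Delta^2/n$, and the linear strategy has value $4\sqrt{2/\pi}\,\Delta\ge3\Delta$.
Suppose that
\begin{equation}\label{eq:budget}
m\le\frac{\nu^2n^3}{2048\,b\,\Delta^2}.
\end{equation}
Then $2m\sigma^2/(r\nu^2)\le b/8$.
Also $1+mr\le(2n/\eps)^4$, so $2+4\log(1+mr)\le b/8$.
Lemma~\ref{lem:hard} gives $\E g(\hat x)\le\sigma r\sqrt b/2=2\Delta$.

For the first claim, take $f=g$, $\nu=1$ and $\Delta=\eps$.

For the second claim, take $\eps=1$ and $f(x)=g(x)+\zeta_x/2$, with independent standard Gaussians $\zeta_x$.
Repeating an exact evaluation is useless, and each new point brings a fresh $\zeta_x$.
So exact evaluations of $f$ are evaluations of $g$ with $\nu=1/2$.
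Counting $\hat x$ as one more evaluated point gives $\E\zeta_{\hat x}\le\sqrt{2\log(m+1)}$.
Choose $\Delta=1+\frac12\sqrt{2\log(n^3+1)}$.
For large $n$ we have $\Var f(x)\le1$, and under \eqref{eq:budget},
\[ V_m^0\le2\Delta+(\Delta-1)\le L_n-1 . \]
The right side of \eqref{eq:budget} is at least $cn^3/\log^2n$. \qed

\section{Proof of Theorem~\ref{thm:tree}}

Along a branch, we write $a_t$ and $\delta_t$ for the vectors at the $t$-th internal node.

\subsection{From trees to strategies}

Fix a tree and a frame.
We walk down the tree and produce numbers $u_1,u_2,\dots$ such that, given $u_{<t}$, the vector $\theta$ is Gaussian with mean $\sum_{i<t}u_ia_i$ and covariance $\Sigma_t=I-\sum_{i<t}a_ia_i^\top$.
The frame condition gives $a_ta_t^\top\preceq\Sigma_t$.
So $a_t$ is in the range of $\Sigma_t$, and $c_t=a_t^\top\Sigma_t^\dagger a_t\le1$, where $\dagger$ denotes the pseudo-inverse.
With one linear measurement and a fresh standard Gaussian $\zeta_t$, compute
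\[ u_t=\Big\langle\Sigma_t^\dagger a_t,\ \theta-\sum_{i<t}u_ia_i\Big\rangle+\sqrt{1-c_t}\;\zeta_t . \]
Given $u_{<t}$, this variable is $\cN(0,1)$ and its covariance with $\theta$ is $a_t$, which continues the induction.
Move to the child given by the sign of $u_t$.
At the leaf $z\in K$, return a random $\hat x$ such that $\phi(\hat x)$ has mean $z$.

The signs are i.i.d.\ and uniform, and $z=z_\emptyset+\sum_t\mathrm{sign}(u_t)\delta_t$.
The value is therefore
\[ \E\sum_tu_t\ip{a_t}{z}=\E\sum_t\abs{u_t}\ip{a_t}{\delta_t}=\sqrt{2/\pi}\;\E\sum_t\ip{a_t}{\delta_t}. \]
This proves $L_n\ge\sqrt{2/\pi}\,\Gamma_n$.

\subsection{From strategies to trees}

Fix a deterministic linear strategy, which is enough to approach $L_n$, and let $q=\lceil6n/\eps^2\rceil$.
Tusn\'ady's lemma \cite{bm} couples $u\sim\cN(0,1)$ with a sum $S$ of $q$ uniform signs so that $\abs{S-\sqrt q\,u}\le2+u^2/4$.
In particular $\E(u-S/\sqrt q)^2\le6/q$.
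Take $n$ independent such pairs $(u_t,S_t)$, and give the answers $u_t$ to the strategy.
By \eqref{eq:value} and Bessel's inequality, its value is at most
\[ \E\sum_t\frac{S_t}{\sqrt q}\ip{v_t}{\phi(\hat x)}+\eps . \]

Generate $u_t$ from the $t$-th block of signs and an independent seed.
Fix these seeds so that the expectation above does not decrease.
Now $\hat x$ is a function of the $nq$ signs, and $v_t$ is a function of the first $t-1$ blocks.
Let $z_w$ be the conditional expectation of $\phi(\hat x)$ given that the signs begin with $w$.
Let $a_w=v_t/\sqrt q$ when the sign following $w$ belongs to block $t$.
This defines a tree of depth $nq\le7n^2/\eps^2$ and a frame, since $\sum a_wa_w^\top=\sum_tv_tv_t^\top\preceq I$ along every branch.

If $\xi$ is the sign following $w$, then $\E[\xi\ip{a_w}{\phi(\hat x)}\mid w]=\ip{a_w}{\delta_w}$.
Summing over the signs bounds the expectation above by $\Gamma_{nq}$.
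This proves $L_n\le\Gamma_{n'}+\eps$.

\subsection{Bounding with tree numbers}

Along a branch, the matrix with columns $a_t$ has operator norm at most $1$.
So $\sum_t\ip{a_t}{\delta_t}$ is at most the sum of the singular values $\sigma_i$ of $D$, which equals $\int_0^\infty\#\{i:\sigma_i\ge s\}\,ds$.
Taking expectations gives $\Gamma_n\le\int_0^\infty M_n(s)\,ds$.

For the lower bound, we precondition the increments as in adaptive online learning \cite{dhs}.
Fix $s>0$ and a tree, and put $A_t=s^2I+\sum_{i\le t}\delta_i\delta_i^\top$ and $a_t=sA_t^{-1}\delta_t$.
The vector $a_t$ depends only on the current node.
The Sherman--Morrison formula gives
\[ A_{t-1}^{-1}-A_t^{-1}=\frac{A_t^{-1}\delta_t\delta_t^\top A_t^{-1}}{1-\delta_t^\top A_t^{-1}\delta_t}\succeq s^{-2}a_ta_t^\top . \]
Summing over $t$ yields $\sum_ta_ta_t^\top\preceq s^2A_0^{-1}=I$, so this is a frame.
Since $A_t\preceq A_n$,
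\[ \sum_t\ip{a_t}{\delta_t}\ge s\sum_t\delta_t^\top A_n^{-1}\delta_t=s\sum_i\frac{\sigma_i^2}{\sigma_i^2+s^2}\ge\frac s2\,\#\{i:\sigma_i\ge s\}. \]
Taking expectations and the supremum over trees gives $\Gamma_n\ge sM_n(s)/2$. \qed

\end{document}
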